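# LIPSCHITZ OPTIMAL VALUES AND A SQUARE-ROOT THRESHOLD FOR SECOND-ORDER CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

A constraint qualification of Rockafellar makes the optimal value of a nonlinear program locally Lipschitz even when the constraint gradients are dependent. We determine how many variables this conclusion requires if it is to rest on the first and second derivatives of the constraints at the solution. For $m$ equations in $n$ variables, with rank deficiency $d\ge1$ and $m$ large, the least possible value of $n-m$ is of order $\min\{d,\sqrt m\}$. Rockafellar's condition attains this order, whereas the standard index conditions need $n-m\ge d$. If $n-m<d$ and $n-m\le(\frac13-o(1))\sqrt m$, then for an open dense set of constraint Hessians some positive definite quadratic objective has a discontinuous optimal value, whatever the higher-order terms of the constraints. The lower bound comes from Schur complexes and Adams' theorem on vector fields on spheres.

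*Key words:* Constraint Qualifications, Marginal Values, Abnormal Problems, Quadratic Maps, Radon–Hurwitz Numbers.

## 1. Introduction

Let $f_0:\mathbf R^n\to\mathbf R$ and $f:\mathbf R^n\to\mathbf R^m$ be twice continuously differentiable, with $f(0)=0$. We study the problems

$$(\mathrm P_u)\qquad\text{minimize } f_0(x)\quad\text{subject to } f(x)+u=0$$

for $u$ near $0$. Write $p(u)$ for the optimal value, which is $\infty$ if the problem is infeasible, and $X(u)$ for the set of optimal solutions. Call $f_0$ *admissible* for $f$ if $X(0)=\{0\}$ and all the sets $\{x\mid f_0(x)\le\alpha,\ |f(x)|\le\alpha\}$ are bounded.

The *jet* of $f$ is the pair $(B,H)$, where $B=\nabla f(0)$ and $H=\nabla^2f(0)$. We regard $H$ as a symmetric bilinear map into $\mathbf R^m$. Any $\mathscr C^2$ map vanishing at $0$ with this jet is a *realization* of it. Put

$$r=n-m,\qquad d=m-\operatorname{rank}B,\qquad Z=\ker B,\qquad Y=\ker B^T. \tag{1.1}$$

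Thus $\dim Z=r+d$ and $\dim Y=d$. If $r<0$, then $p$ is not finite on any open set. If $d=0$, then $p$ is Lipschitz near $0$ for every admissible objective (Gauvin [10]). We therefore assume $r\ge0$ and $1\le d\le m$.

Let $\mathcal M$ be the collection of all limits of subspaces $\ker\nabla f(x^j)$ with $x^j\to0$. For equality constraints, the condition $K_0^2(0,0)=\{0\}$ of [13] reads as follows.

**(R)** There is no nonzero $y\in Y$ for which $y\cdot H$ is positive semidefinite on some $M\in\mathcal M$.

**Theorem 1** (Rockafellar [13, Corollary to Theorem 6]). *If $f$ satisfies* (R) *and $f_0$ is admissible, then $p$ is Lipschitz continuous on a neighborhood of $0$.*

We ask how much room there is for a better hypothesis. Call a jet *qualifying* if the conclusion of Theorem 1 holds for every realization and every admissible objective. A replacement for (R) that uses only $B$ and $H$ can hold only at qualifying jets. Let $r^*(m,d)$ be the least $r$ for which there is a qualifying jet with $m$ equations and deficiency $d$. With

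$$\sigma(t)=\sqrt t-\log_2t-5, \tag{1.2}$$

we shall prove that

$$\min\{d,\ \tfrac13\sigma(m)\}\ \le\ r^*(m,d)\ <\ \min\{d+2\sqrt d,\ \sqrt{8m}+10\}+1. \tag{1.3}$$

The upper bound comes from open sets of Hessians all of whose realizations satisfy (R). No test on jets can therefore reduce the number of excess variables needed by (R) by more than a constant factor, for large $m$. Below the lower bound, even continuity of $p$ fails. For generic $H$ it fails for *every* realization, so that information about higher derivatives does not help.

The usual approach to dependent gradients is through the index of $y\cdot H$ on $Z$. Index conditions give local openness of $f$ (Agrachev and Sachkov [4, Chapter 20]) and the existence of normal multipliers (Arutyunov [6]). They have also been used to prove Lipschitz continuity of optimal control costs (Agrachev and Lee [3]). In finite dimensions they require at least $d$ negative eigenvalues for every nonzero $y\in Y$. Applied to $y$ and $-y$, this forces $r\ge d$. For $m=d=10^6$ they thus need a million excess variables, while (1.3) places the true threshold between $326$ and $2839$.

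The sensitivity theory of Arutyunov and Izmailov [7] bounds the change of the optimal value from its value at the reference parameter. Such bounds do not give continuity on a neighborhood, and our lower bound does not restrict them. The closest precedent we know for our upper bound is due to Montanari and Subag [11]. They show that Hessian descent solves random homogeneous polynomial systems when the excess of variables is of order $\sqrt{n\log n}$. We know of no earlier lower bound that applies to all second-order tests.

Section 2 bounds the dimension of a space of real matrices with small kernels. Section 3 applies this bound to the subspaces that appear in Proposition 7 of [13] and obtains the discontinuities. Section 4 constructs qualifying jets and completes the proof of (1.3).

## 2. Spaces of matrices with small kernels

Let $v_2$ denote the exponent of $2$ in a positive integer. We use the following form of Adams' theorem [1, 2]. If a $D$-dimensional space of real $w\times w$ matrices contains no singular matrix except $0$, then $D$ is at most the Radon–Hurwitz number of $w$. This number is $8i+2^j$ when $v_2(w)=4i+j$ with $0\le j\le3$. In particular,

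$$D\le2v_2(2w). \tag{2.1}$$

For matrices of bounded corank, exact results are known under arithmetic conditions on the size (Rees [12]; Falikman, Friedland and Loewy [9]). We need an estimate for all sizes. Causin [8] treats corank one by using the adjugate to produce invertible matrices. We too pass to invertible matrices, by means of a Schur complex in the sense of Akin, Buchsbaum and Weyman [5]. Choosing a staircase shape makes the size of the new matrices computable.

**Proposition 1.** *Let $T$ be a linear map from $\mathbf R^D$, $D\ge1$, to the real $a\times b$ matrices. Let $N=a+b$, and let $k$ be an integer with $1\le k\le N$. If*

$$\dim\ker T(z)+\dim\operatorname{coker}T(z)<k\quad\text{for all }z\ne0, \tag{2.2}$$

*then*

$$D\le k(k+1)+2k\log_2N. \tag{2.3}$$

**Proof.** Let $\lambda=(k,k-1,\dots,1)$, a partition of $q=k(k+1)/2$. Its boxes are the pairs $(i,j)$ of positive integers with $i+j\le k+1$. Their hook lengths $h_{ij}=2(k+1-i-j)+1$ are all odd. Let $V_\lambda$ be the corresponding real irreducible representation of the symmetric group $S_q$, and let $\chi$ be its character. By the Murnaghan–Nakayama rule [14, Sections 7.17–7.18], $\chi$ vanishes on every permutation that has a cycle of even length.

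For a graded real vector space $G=G_0\oplus G_1$, let $S_q$ permute the factors of $G^{\otimes q}$, with a change of sign whenever two factors of degree $1$ are interchanged. Put

$$\mathbf S(G)=\operatorname{Hom}_{S_q}(V_\lambda,G^{\otimes q}).$$

The trace of a permutation on $G^{\otimes q}$ is a product over its cycles, in which a cycle of length $l$ contributes $\dim G_0+(-1)^{l-1}\dim G_1$. Only permutations whose cycles are all odd contribute to the scalar product with $\chi$. Hence $\dim\mathbf S(G)$ depends only on $\dim G$, and it can be computed with $G_1=0$. The hook-content formula [14, Section 7.21] gives

$$\dim\mathbf S(G)=\Phi(\dim G),\qquad\Phi(t)=\prod_{i+j\le k+1}\frac{t+j-i}{h_{ij}}. \tag{2.4}$$

Here $\Phi(t)=0$ for $t=0,\dots,k-1$, and $\Phi(N)>0$.

Now take $G_1=\mathbf R^b$ and $G_0=\mathbf R^a$, and regard $T(z)$ as a differential on $G$. The induced differential on $G^{\otimes q}$ is linear in $z$ and commutes with $S_q$. It therefore gives a differential $\partial_z$ on $\mathbf S(G)$, also linear in $z$. The Künneth isomorphism is $S_q$-equivariant and $\operatorname{Hom}_{S_q}(V_\lambda,\cdot)$ is exact, so the homology of $\partial_z$ is

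$$\mathbf S\big(\operatorname{coker}T(z)\oplus\ker T(z)\big).$$

By (2.2) and (2.4), this is zero when $z\ne0$.

Fix an inner product on $\mathbf S(G)$ for which different degrees are orthogonal. Then

$$|(\partial_z+\partial_z^*)v|^2=|\partial_zv|^2+|\partial_z^*v|^2.$$

For $z\ne0$, a vector annihilated by both terms lies in the image of $\partial_z$ and is orthogonal to it. Hence $\partial_z+\partial_z^*$ is invertible. It interchanges the even and odd parts of $\mathbf S(G)$, so each part has dimension $\Phi(N)/2$. Restricting to the even part and applying (2.1), we obtain

$$D\le2v_2(\Phi(N)). \tag{2.5}$$

A row of $\lambda$ of length $l$ contributes to the numerator of $\Phi(N)$ a product of $l$ consecutive positive integers. This product is $l!\binom Jl$ for some $J<2N$. We have $v_2(l!)\le l-1$, and $v_2\binom Jl\le\log_2J$ by Kummer's theorem. The row therefore contributes at most $l+\log_2N$ to $v_2(\Phi(N))$. Summing over $l=1,\dots,k$ gives (2.3). ∎

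**Remark.** Let $c<a$, and consider the largest dimension of a space of real $a\times a$ matrices whose nonzero members have corank at most $c$. A generic subspace shows that it is at least $(c+1)^2$. By Proposition 1 it is at most $(2c+1)(2c+4+2\log_2a)$. It is therefore of order $c^2$ whenever $c\ge\log_2a$.

## 3. Lower estimates in terms of folds

Let $\pi$ be the orthogonal projection of $\mathbf R^m$ onto $Y$. For $z\in\mathbf R^n$ define

$$T(z):Z\to Y,\qquad T(z)w=\pi H(z,w),\qquad M(z)=\ker T(z). \tag{3.1}$$

The subspace $M(z)$ is the one defined in [13, (5.30)]. If $c(z)=\dim\operatorname{coker}T(z)$, then $\dim M(z)=r+c(z)$.

A *weak fold* of the jet is a triple $(z,y,V)$, with $z\in\mathbf R^n$, $y$ a unit vector in $Y$, and $V$ a subspace of $M(z)$, such that

$$y\perp\operatorname{im}T(z),\qquad\dim V=r+1,\qquad z\notin V,\qquad y\cdot H(w,w)\ge0\ \text{ for all }w\in V. \tag{3.2}$$

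It is a *definite fold* if, in addition, $V=M(z)$ and $y\cdot H$ is positive definite on $V$.

**Proposition 2.** *Every jet has a weak fold, provided that*

$$3r\le\sigma(m),\quad\text{and either }\ r<d\ \text{ or }\ 2(r-d)\le\sigma(d). \tag{3.3}$$

**Proof.** The function $\sigma$ is negative on $[1,9]$ and increasing on $[9,\infty)$, so $3r\le\sigma(n)$. We shall use the following fact: if a real quadratic form on an $e$-dimensional space has nullity $\eta$, then the form or its negative is positive semidefinite on a subspace of dimension at least $(e+\eta)/2$.

Suppose first that $d\ge r+2$. If $c(z)\le r+1$ for all $z\ne0$, then Proposition 1 applies with $D=n$, $N=2d+r\le2n$ and $k=3r+3\le N$. It gives

$$n\le k^2+2k(\tfrac32+\log_2n)<(3r+\tfrac92+\log_2n)^2,$$

which contradicts $3r\le\sigma(n)$. Hence some $z\ne0$ has $c(z)\ge r+2$. Choose a unit vector $y\in Y$ orthogonal to $\operatorname{im}T(z)$, and a subspace of $M(z)$ of dimension $2r+1$ that does not contain $z$. After a change of sign of $y$, if necessary, this subspace contains a suitable $V$.

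Suppose next that $d\le r+1$. Then $n\ge(3r+5)^2>(d+1)(d+r)$, so

$$\dim Z^\perp>d(d+r)=\dim\operatorname{Hom}(Z,Y).$$

Thus $T(z)=0$ for some nonzero $z\in Z^\perp$, and $M(z)=Z$. It is now enough to find a nonzero $y\in Y$ for which $y\cdot H$ has nullity greater than $r-d$ on $Z$.

If $d=r+1$, any nonzero $y$ will do. If $d\le r$, then (3.3) gives $2(r-d)\le\sigma(d)$, and in particular $r\le2d$. Were there no such $y$, Proposition 1 would apply to the matrices of the forms $y\cdot H|_Z$, with $D=d$, $N=2(r+d)\le8d$ and $k=2(r-d)+1$. It would give

$$d\le k^2+2k(\tfrac72+\log_2d)<\big(2(r-d)+\tfrac92+\log_2d\big)^2,$$

which contradicts $2(r-d)\le\sigma(d)$. ∎

The next fact is the standard augmented Lagrangian argument, applied with no objective.

**Proposition 3.** *Let $g:\mathbf R^n\to\mathbf R^m$ be of class $\mathscr C^2$. Suppose that $\zeta^T\nabla g(x)=0$, that $\zeta\cdot\nabla^2g(x)$ is positive definite on $\ker\nabla g(x)$, and that $\zeta\cdot y>0$. Then for $x'$ near $x$ and small $s\ge0$, the equation $g(x')=g(x)-sy$ holds only if $x'=x$ and $s=0$.*

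**Proof.** For large $\Lambda$ the function

$$x'\mapsto\zeta\cdot(g(x')-g(x))+\Lambda|g(x')-g(x)|^2$$

has zero gradient and positive definite Hessian at $x$. It is therefore positive on a punctured neighborhood of $x$. At a solution of the equation its value is $-s\,\zeta\cdot y+\Lambda s^2|y|^2$, which is nonpositive for small $s\ge0$. ∎

In the following theorem, continuity refers to the extended real line.

**Theorem 2.** *Assume* (3.3), *and let $B$ be any $m\times n$ matrix of rank $m-d$.*

(a) *For every $H$, there are a polynomial realization of $(B,H)$ of degree at most three and an admissible convex $\mathscr C^\infty$ objective for which $p$ has points of discontinuity arbitrarily near $0$. In particular, no jet is qualifying.*

(b) *For each $H$ in an open dense set, there is a positive definite quadratic form $f_0$ such that, for every realization of $(B,H)$, the function $p$ has points of discontinuity arbitrarily near $0$.*

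**Proof.** Fix $H$, and let $(z,y,V)$ be a weak fold. Choose a linear functional $\ell$ with $\ell(z)=1$ and $\ell|_V=0$, and put $Px=x-\ell(x)z$. The functional $y\cdot H(z,\cdot)$ vanishes on $\ker B$, so there is $y_1\in\operatorname{im}B$ with

$$y_1\cdot Bw+y\cdot H(z,w)=0\quad\text{for all }w\in\mathbf R^n. \tag{3.4}$$

Choose decompositions

$$M(z)=V\oplus V_1,\qquad Z=M(z)\oplus V_2,\qquad Y\cap y^\perp=\operatorname{im}T(z)\oplus Y_1.$$

Both $V_1$ and $Y_1$ have dimension $c(z)-1$. Let $L:\mathbf R^n\to Y_1$ be a linear map that sends $V_1$ isomorphically onto $Y_1$ and vanishes on $V\oplus V_2\oplus Z^\perp$. Then for some $\theta>0$,

$$|(T(z)+tL)w|\ge\theta t\operatorname{dist}(w,V)\quad\text{for }w\in Z,\ 0<t\le1. \tag{3.5}$$

*Part* (a). Let $B^+$ be the Moore–Penrose inverse of $B$. Define $A:\mathbf R^n\to Y$ by

$$Aw=Lw+\pi H\big(z,B^+H(z,w)\big).$$

For a constant $\kappa>0$ to be chosen, put

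$$f(x)=Bx+\tfrac12H(x,x)+\tfrac13\ell(x)^3Az+\ell(x)^2APx+\kappa\,\ell(x)|Px|^2y.$$

This is a realization of $(B,H)$, and

$$\nabla f(tz)=B+tH(z,\cdot)+t^2A. \tag{3.6}$$

By (3.4),

$$y\cdot Aw=-y_1\cdot BB^+H(z,w)=-y_1\cdot H(z,w).$$

Together with (3.4) and $y_1\perp Y$, this shows that $\zeta_t=y+ty_1$ satisfies $\zeta_t^T\nabla f(tz)=0$.

Let $t>0$ be small, and let $v$ be a unit vector in $\ker\nabla f(tz)$. Write $v=v'+v''$ with $v'\in Z$ and $v''\in Z^\perp$. The constants in the following estimates are independent of $v$ and $\kappa$. Applying $B^+$ to the equation $\nabla f(tz)v=0$ gives

$$v''=-tB^+H(z,v)=-tB^+H(z,v')+O(t^2).$$

Applying $\pi$ and dividing by $t$ then gives

$$0=\pi H(z,v)+tAv=(T(z)+tL)v'+O(t^2).$$

By (3.5),

$$\operatorname{dist}(v,V)=O(t). \tag{3.7}$$

Consequently $y\cdot H(v,v)\ge-O(t)$ and $|Pv|=1+O(t)$. Since

$$\zeta_t\cdot\nabla^2f(tz)(v,v)=y\cdot H(v,v)+O(t)+2\kappa t|Pv|^2,$$

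we can choose $\kappa$ and $t_0>0$ so that this expression is positive for $0<t\le t_0$. As $\zeta_t\cdot y=1$, Proposition 3 applies to $f$ at all these points $tz$.

Because $z\notin V$, (3.7) also shows that $\nabla f(tz)z\ne0$ for small $t>0$. Some component of the polynomial map $t\mapsto f(tz)$ is thus nonconstant. After decreasing $t_0$, we may assume that this map is injective on $[0,t_0]$.

Let $\varphi\ge0$ be a convex $\mathscr C^\infty$ function on $\mathbf R$ whose zero set is $[0,t_0]$, and take

$$f_0(x)=|Px|^2+\varphi(\ell(x)).$$

This function is convex and coercive, and it vanishes exactly on the segment from $0$ to $t_0z$. For $u_t=-f(tz)$ with $0\le t\le t_0$, we get $p(u_t)=0$ and $X(u_t)=\{tz\}$. In particular, $f_0$ is admissible.

If $p$ were continuous at $u_t$ for some $t\in(0,t_0]$, optimal solutions for the parameters $u_t+sy$ would exist for small $s>0$ and would converge to $tz$ as $s\to0^+$. They would satisfy $f(x')=f(tz)-sy$, contrary to Proposition 3. This proves (a).

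*Part* (b). Define the symmetric bilinear map

$$\Gamma(x,w)=\ell(x)Lw+\ell(w)Lx-\ell(x)\ell(w)Lz+(Px\cdot Pw)\,y.$$

Then $\Gamma(z,w)=Lw$, and $y\cdot\Gamma(w,w)=|w|^2$ for $w\in V$. By (3.5), the triple $(z,y,V)$ is a definite fold of $(B,H+\epsilon\Gamma)$ for $0<\epsilon\le1$. Hessians with a definite fold are therefore dense. It remains to assume that $(z,y,V)$ is a definite fold of $(B,H)$ and to prove the conclusion for all Hessians near $H$.

Put

$$g(x)=Bx+\tfrac12\pi H(x,x),\qquad a=g(z).$$

At each of the points $\pm z$, the kernel of $\nabla g$ is $V$, and Proposition 3 applies with $\zeta=y\pm y_1$. We have $a\ne0$, since $z\notin M(z)$. It follows that the set $E=g^{-1}(a)\cap\mathbf Rz$ is contained in $\{z,-z\}$. By Proposition 3, its points are isolated in $g^{-1}(a)$.

Let

$$f_0(x)=\ell(x)^2+\kappa|Px|^2,\qquad\Omega=\{f_0\le3\},\qquad\Omega'=\{2\le f_0\le3\}.$$

As $\kappa\to\infty$, the compact sets $\Omega$ decrease to a segment of $\mathbf Rz$. We can therefore fix $\kappa$ so that $\Omega\cap g^{-1}(a)=E$.

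Since $f_0=1$ on $E$, some closed ball $U$ of positive radius centered at $a$ is disjoint from $g(\Omega')$. For small $s>0$, the point $b=a-sy$ lies in $U$ but not in $g(\Omega)$. Otherwise its preimages in $\Omega$ would accumulate at $E$ as $s\to0^+$, contrary to Proposition 3. By compactness, every map $\tilde g$ that is uniformly close enough to $g$ on $\Omega$ satisfies

$$\tilde g(z)\in U,\qquad\tilde g(\Omega')\cap U=\emptyset,\qquad b\notin\tilde g(\Omega). \tag{3.8}$$

Let $f$ be a realization of $(B,H')$, and set

$$\Delta_t=t(I-\pi)+t^2\pi,\qquad g_t(x)=\Delta_t^{-1}f(tx).$$

By Taylor's formula, $g_t(x)\to Bx+\frac12\pi H'(x,x)$ uniformly on $\Omega$ as $t\to0^+$. Hence there is a neighborhood of $H$ such that, for every $H'$ in it and every realization, $g_t$ satisfies (3.8) for all small $t$.

For $v\in U$ we have

$$t^{-2}p(-\Delta_tv)=\inf\{f_0(x)\mid g_t(x)=v\},$$

and the infimum is attained when it is finite. By (3.8), this function of $v$ is at most $1$ at $g_t(z)$, exceeds $3$ at $b$, and takes no value in $[2,3]$. It cannot be continuous on the connected set $U$. The sets $-\Delta_tU$ shrink to $0$, which proves (b). ∎

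The objective in (b) is admissible for every realization. It also satisfies the classical second-order sufficient condition at $0$, with multiplier $0$.

**Remark.** The discontinuities survive the addition of finitely many $\mathscr C^2$ inequality constraints that hold at $0$, each with its own right-hand side parameter. Indeed, relaxing these constraints by $O(t)$ makes them hold throughout the region $|x|=O(t)$ in which the discontinuities were produced.

## 4. Upper estimates in terms of limiting subspaces

Condition (R) refers to $\nabla f$ near $0$. The following stronger condition refers only to the jet.

**(U)** For every $z\ne0$ and every nonzero $y\in Y$, the form $y\cdot H$ is not positive semidefinite on any $r$-dimensional subspace of $M(z)$.

**Proposition 4.** *If a jet satisfies* (U), *then all its realizations satisfy* (R), *and it is qualifying. For fixed $B$, the set of $H$ satisfying* (U) *is open.*

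**Proof.** We follow the first step in the proof of [13, Proposition 7]. Let $M=\lim\ker\nabla f(x^j)$ with $x^j\to0$. Then $M\subset Z$ and $\dim M\ge r$. If $x^j=0$ infinitely often, then $M=Z$. Otherwise we may assume that $x^j/|x^j|\to z$. In that case $\pi\nabla f(x^j)/|x^j|\to\pi H(z,\cdot)$, so $M\subset M(z)$.

In either case $M$ contains an $r$-dimensional subspace of some $M(z)$ with $z\ne0$. Thus (U) implies (R), and Theorem 1 applies.

A violation of (U) consists of two unit vectors and an $r$-dimensional subspace of $Z$. These range over a compact set and are subject to conditions that are closed jointly with $H$. The set of $H$ admitting a violation is therefore closed. ∎

**Theorem 3.** *Suppose that*

$$r\ge d+2\sqrt d\qquad\text{or}\qquad r\ge\sqrt{8m}+10. \tag{4.1}$$

*Then for every $m\times n$ matrix $B$ of rank $m-d$, there is a nonempty open set of $H$ for which all realizations of $(B,H)$ satisfy* (R).

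**Proof.** By Proposition 4, it is enough to find one $H$ satisfying (U). Put

$$\alpha=\Big\lceil\frac{m-d}2\Big\rceil,\qquad\beta=\Big\lceil\frac{r+d}2\Big\rceil,\qquad\delta=\Big\lceil\frac d2\Big\rceil.$$

Identify $Z^\perp$, $Z$ and $Y$ with real subspaces of $\mathbf C^\alpha$, $\mathbf C^\beta$ and $\mathbf C^\delta$, respectively, so that $\mathbf R^n\subset\mathbf C^\alpha\oplus\mathbf C^\beta$. Let $h=(h_1,\dots,h_\delta)$ be a tuple of complex symmetric bilinear forms on $\mathbf C^{\alpha+\beta}$, and write $h_y=\sum y_ih_i$ for $y\in\mathbf C^\delta$. Define $H$, with values in $Y$, by

$$y\cdot H(z,w)=\operatorname{Re}h_y(z,w)\quad\text{for all }y\in Y. \tag{4.2}$$

We show that a generic $h$ gives (U).

Suppose that a complex symmetric form on a space of complex dimension $e$ has nullity $\eta$. Diagonalization shows that its real part has $e-\eta$ negative eigenvalues. Hence any real subspace $W$ on which the real part is positive semidefinite satisfies

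$$\dim_{\mathbf R}W\le e+\eta. \tag{4.3}$$

We also use two standard codimensions. Complex symmetric matrices of nullity $\eta$ have codimension $\eta(\eta+1)/2$. Among $\delta\times(\delta+s)$ matrices, those of rank $\delta-\gamma$ have codimension $\gamma(s+\gamma)$. All the sets whose dimensions we count below are constructible.

*The case $r\ge d+2\sqrt d$.* Here a routine count gives the index condition on all of $Z$. Put $q=r-\beta$. Then $q\ge\sqrt d-\frac12$, so

$$q(q+1)/2\ge d/2-\tfrac18>\delta-1.$$

If (U) fails, then by (4.3) some $h_y$ with $y\ne0$ has nullity at least $q$ on $\mathbf C^\beta$. For fixed $y$, this confines $h$ to a set of codimension at least $q(q+1)/2$. Since $[y]$ ranges over a projective space of dimension $\delta-1$, a generic $h$ avoids all these sets.

*The case $r\ge\sqrt{8m}+10$.* Put

$$\epsilon=2\delta-d\in\{0,1\},\qquad s=\beta-1-\delta=\Big\lceil\frac{r-\epsilon}2\Big\rceil-1,\qquad q=\Big\lfloor\frac{r-3}2\Big\rfloor.$$

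Then

$$s\ge q,\qquad r-2-\epsilon-s\ge q. \tag{4.4}$$

For each coordinate $i$ of $\mathbf C^{\alpha+\beta}$, fix a complex hyperplane $E_i$ of $\mathbf C^\beta$ on which that coordinate vanishes. Given $z\in\mathbf C^{\alpha+\beta}$ with $z_i\ne0$, and a nonzero $y\in\mathbf C^\delta$, let

$$K=\{w\in E_i\mid h(z,w)=0\}.$$

Write $\dim_{\mathbf C}K=s+\gamma$, where $\gamma\ge0$, and let $\eta$ be the nullity of $h_y$ on $K$. We claim that a generic $h$ satisfies

$$\gamma+\eta<q\quad\text{for all such }i,\ z,\ y. \tag{4.5}$$

Fix $i$, $z$ and $y$. Since $z\notin E_i$, the linear map

$$h\mapsto\big(h(z,\cdot)|_{E_i},\ h_y|_{E_i\times E_i}\big)$$

is onto the product of $\operatorname{Hom}(E_i,\mathbf C^\delta)$ and the space of symmetric forms on $E_i$. The tuples $h$ with prescribed values of $\gamma$ and $\eta$, if there are any, thus have codimension

$$\gamma(s+\gamma)+\eta(\eta+1)/2\ \ge\ \gamma q+\eta(\eta+1)/2.$$

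When $\gamma+\eta\ge q$, this is at least $q(q+1)/2$. That is immediate if $\eta\ge q$, and otherwise it follows from $\gamma q\ge(\eta+1)+\dots+q$.

The pairs $([z],[y])$ form a variety of dimension $\alpha+\beta+\delta-2\le(n+d-1)/2$. Since $r(r-10)\ge8m$, we have

$$q(q+1)\ge\tfrac14(r-4)(r-2)\ge2m+r+2>n+d.$$

The tuples violating (4.5) therefore form a set of positive codimension, which proves the claim.

Now suppose that $h$ satisfies (4.5), but that (U) fails for $z$, $y$ and an $r$-dimensional subspace $W\subset M(z)$. Choose $i$ with $z_i\ne0$. Every $w\in W$ satisfies $\operatorname{Re}h_{y'}(z,w)=0$ for all $y'\in Y$. Requiring this for all $y'\in\mathbf C^\delta$ adds at most $\epsilon$ real linear conditions, and it is equivalent to $h(z,w)=0$. Requiring $w\in E_i$ adds at most two more. Hence

$$\dim_{\mathbf R}(W\cap K)\ge r-2-\epsilon.$$

By (4.3), $s+\gamma+\eta\ge r-2-\epsilon$. Then (4.4) gives $\gamma+\eta\ge q$, contrary to (4.5). ∎

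**Corollary.** *The bounds* (1.3) *hold. Thus, for large $m$, the number $r^*(m,d)$ is of order $\min\{d,\sqrt m\}$, uniformly in $1\le d\le m$. If $\sigma(m)\ge5d$, then moreover*

$$\tfrac12\sigma(d)<r^*(m,d)-d<2\sqrt d+1. \tag{4.6}$$

**Proof.** The upper bounds follow from Theorems 1 and 3. If $r<\min\{d,\sigma(m)/3\}$, then (3.3) holds. It also holds if $\sigma(m)\ge5d$ and $r\le d+\sigma(d)/2$, because then $3r\le9d/2$. In both situations Theorem 2(a) excludes qualifying jets. ∎

When $m$ is large compared with $d^2$, the corollary identifies the order of the second term too: $r^*=d+\Theta(\sqrt d)$ as $d\to\infty$. In this regime the first case of Theorem 3 shows that index conditions are essentially optimal. When $d$ is large compared with $\sqrt m$, they are far from optimal, and the limiting subspaces of [13] recover the correct order.

Finally, we find the range in which (R) can hold for an individual map, without requiring it for all realizations of the jet.

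**Proposition 5.** *If* (R) *holds, then $d<r(r+1)/2$. Conversely, if $r\ge\sqrt{8d}+10$, then for every $m\ge d$ some polynomial map of degree two, with $m$ equations and deficiency $d$, satisfies* (R).

**Proof.** Assume (R). Choose $x^j$ at which $\nabla f$ has maximal rank in the open ball of radius $1/j$ about $0$. The rank is constant near $x^j$, so the level set through $x^j$ is locally a $\mathscr C^2$ manifold with tangent space $\ker\nabla f(x^j)$.

If this rank is less than $m$, take a unit vector $y^j$ with $(y^j)^T\nabla f(x^j)=0$. Differentiating twice along curves in the level set shows that $y^j\cdot\nabla^2f(x^j)$ vanishes on the tangent space. If this happened for infinitely many $j$, passage to a limit would contradict (R).

Thus the rank is eventually $m$, and $\mathcal M$ contains a subspace $M$ of dimension $r$. By (R), the linear map $y\mapsto y\cdot H|_M$ on $Y$ is injective, and its image contains no positive definite form. Hence $d<r(r+1)/2$.

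For the converse, Theorem 3 with $m=d$ supplies a homogeneous quadratic map $Q:\mathbf R^{d+r}\to\mathbf R^d$ satisfying (R). The map $f(v,w)=(v,Q(w))$, with $v\in\mathbf R^{m-d}$, has the same limiting subspaces and the same forms $y\cdot H$ on them. ∎

Suppose that $\sqrt{8d}+10\le r<d$ and that $m$ is large. Then (R) holds for the maps just constructed, although by Theorem 2(a) no jet is qualifying. So (R) is not a property of the jet, and it can establish Lipschitz continuity where no test on $B$ and $H$ can. By Theorem 2(b), this happens only for a nowhere dense set of Hessians.

Two questions remain open. The first is the constant in the square-root law: we have shown only that all limit points of $r^*(m,m)/\sqrt m$ lie between $1/3$ and $\sqrt8$. The second is whether, on the exceptional Hessians, a test using finitely many higher derivatives can succeed with $r=o(\sqrt d)$.
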